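\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\E}{{\mathbb E}}
\newcommand{\R}{{\mathbb R}}
\DeclareMathOperator{\diag}{diag}
\newtheorem{propo}{Proposition}
\newtheorem{thm}{Theorem}
\theoremstyle{definition}
\newtheorem{probl}{Problem}
\newtheorem{assume}{Assumption}
\newtheorem{rem}{Remark}

\begin{document}
\title{A short proof of the steering theorem\\ for singular covariance matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider a linear stochastic system that has continuous coefficients, is controllable on every subinterval of $[0,T]$, and receives noise and control through the same channels. Ciccone, Chen, Georgiou and Pavon showed that a limit of minimum-energy feedback laws steers such a system between two centered Gaussian distributions with singular covariances. We give a short, self-contained proof of their theorem, for covariances of any rank. The initial gain is written in a form that inverts neither covariance, and the closed loop is then integrated exactly like the Brownian bridge. The state covariance turns out to be a polynomial in the controllability Gramian, up to the state-transition matrix, so its terminal value is found by substitution. The same formulas show that the limiting gain is independent of the positive definite approximation used, and that the controlled process lies in the reciprocal class of the uncontrolled one.
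\end{abstract}

\section{Introduction}

Schr\"odinger asked for the most likely evolution of a cloud of Brownian particles whose distribution has been observed at two times \cite{Sch}. His question has since been recognized as a problem of stochastic control \cite{DaiPra} and as a regularization of optimal mass transport \cite{Leo}.

For linear dynamics and Gaussian marginals it becomes the problem of steering a covariance with minimum energy. Chen, Georgiou and Pavon \cite{CGP} solved this in closed form when the initial and final covariances $\Sigma_0,\Sigma_T$ are positive definite. Ciccone, Chen, Georgiou and Pavon \cite{CCGP} treated singular covariances, for which the feedback gain blows up at the final time. Their main result \cite[Theorem 2]{CCGP} is that the limit of the feedback laws of \cite{CGP} still drives the state covariance to $\Sigma_T$.

The proof in \cite{CCGP}, the only one known to us, has several stages. The limiting gain is computed block by block, and early escape of its Riccati equation is excluded by a Schur complement argument. Both steps are then repeated for a second, reverse-time Riccati equation. The covariance is represented as $(P^{-1}+Q^{-1})^{-1}$, and its boundary values are recovered from the block structure of $P(0)$ and $Q(T)$ and an expansion in the perturbation parameter.

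The aim of this note is to show that these stages can be dropped. The initial gain equals $N_T^{-1}-K$, where $N_T$ is the controllability Gramian and $K$ is visibly positive semidefinite and continuous in the data. Positivity of $K$ excludes early escape, and a quadratic identity for $K$ is precisely the terminal condition. The proof uses one Riccati equation, no splitting into ranges and null spaces, and no interchange of limits. It does not use the nondegenerate theorem either.

The ingredients have precedents. The quadratic equation for $K$ occurs in \cite{CGP}. Our expression for $K$ is that of Janati, Muzellec, Peyr\'e and Cuturi \cite[Proposition 6]{JMPC} for static entropic transport; they noted that it makes sense for singular covariances, a case worked out by Hardion and Lacombe \cite[Proposition 2.1]{HL}. On the dynamic side, the closest work is by Liu and Tsiotras \cite[Section V]{LT}. They use the same classical formulas for the Riccati solution and the closed-loop transition matrix, and rederive the gain of \cite{CGP} from them. They assume $K\succ0$, which excludes singular targets, and refer to \cite{CCGP} for that case. Our contribution is the observation that, with these two descriptions combined, the singular case needs no separate analysis. Everything we use from these papers is proved below.

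Section \ref{sec:bb} carries out the argument for the Brownian bridge. Section \ref{sec:review} recalls the nondegenerate feedback, and Section \ref{sec:problem} states the problem. The proof is in Section \ref{sec:main}. Section \ref{sec:ex} contains two examples and Section \ref{sec:concl} some closing comments. The Appendix matches our formula with the one in \cite{CCGP}.

\section{The Brownian Bridge}\label{sec:bb}

Fix $k\ge0$, put $D_t=1-(1-k)t$, and consider the scalar equation
\[
dx_t=-\frac{1-k}{D_t}\,x_t\,dt+dW_t,\qquad 0\le t<1,
\]
with $x_0$ centered, of variance $\sigma_0\ge 0$, and independent of $W$. The choice $k=\sigma_0=0$ gives the Brownian bridge. Since $k\ge0$, we have $D_t>0$ on $[0,1)$, and
\[
x_t=D_t\Big(x_0+\int_0^tD_s^{-1}dW_s\Big),\qquad \int_0^tD_s^{-2}ds=\frac{t}{D_t}.
\]
Hence $\E x_t^2=D_t^2\sigma_0+D_t\,t$. The drift may blow up at $t=1$, but the variance is a polynomial, with terminal value $k^2\sigma_0+k$. Any target variance, zero included, is reached by solving a quadratic equation for $k\ge0$. The general proof is this computation with matrices.

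\section{Review of Previous Results}\label{sec:review}

Let $A(t)\in\R^{n\times n}$ and $B(t)\in\R^{n\times m}$ be continuous on $[0,T]$, and let $W$ be a standard $m$-dimensional Wiener process. The controlled system is
\begin{equation}\label{sys}
d\zeta_t=A(t)\zeta_t\,dt+B(t)u(t)\,dt+B(t)\,dW_t ,
\end{equation}
where $\zeta_0\sim\mathcal N(0,\Sigma_0)$ is independent of $W$. The case $u\equiv0$ is called the \emph{prior}. A prime denotes transposition, and $\Phi(t,s)$ is the transition matrix of $A$. As in \cite{CGP,CCGP}, the following is assumed throughout.

\begin{assume}\label{ass}
The Gramian $M(t_1,t_0):=\int_{t_0}^{t_1}\Phi(t_1,s)B(s)B(s)'\Phi(t_1,s)'ds$ is nonsingular whenever $0\le t_0<t_1\le T$.
\end{assume}

Write $\Phi=\Phi(T,0)$, $M=M(T,0)$, and
\[
b_t:=\Phi(0,t)B(t),\qquad N_t:=\int_0^tb_sb_s'\,ds .
\]
The matrices $N_t$ and $N_T-N_t$ are congruent to $M(t,0)$ and $M(T,t)$, respectively, so
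\begin{equation}\label{order}
0\prec N_t\prec N_T\qquad(0<t<T).
\end{equation}
Since $M=\Phi N_T\Phi'$, we have $\Phi'M^{-1}\Phi=N_T^{-1}$, and the matrix
\begin{equation}\label{hat}
\hat\Sigma:=\Phi'M^{-1}\Sigma_TM^{-1}\Phi\quad\text{satisfies}\quad \Phi N_T\hat\Sigma N_T\Phi'=\Sigma_T .
\end{equation}

For $\Sigma_0,\Sigma_T\succ0$, it is shown in \cite{CGP} that the control of least energy $\E\int_0^Tu'u\,dt$ with $\zeta_T\sim\mathcal N(0,\Sigma_T)$ is $u(t)=-B(t)'\Pi(t)\zeta_t$. Here $\Pi$ solves
\begin{equation}\label{ric}
\dot\Pi=-A'\Pi-\Pi A+\Pi BB'\Pi
\end{equation}
with initial value
\begin{equation}\label{old}
\Pi(0)=N_T^{-1}-\Sigma_0^{-1/2}\Big[\big(\tfrac14I+\Sigma_0^{1/2}\hat\Sigma\Sigma_0^{1/2}\big)^{1/2}-\tfrac12I\Big]\Sigma_0^{-1/2}.
\end{equation}
In \cite{CCGP} the matrix $\Pi(t)$ is written $Q(t)^{-1}$. We need \eqref{old} only to define the limit that is to be studied.

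\section{Problem statement}\label{sec:problem}

From now on $\Sigma_0,\Sigma_T\succeq0$ have arbitrary ranks. A control is \emph{admissible} if it is adapted and, on every interval $[0,T-\varepsilon]$, has finite energy and yields a strong solution of \eqref{sys}. Two processes are in the same \emph{reciprocal class} if they have the same conditional law given their two end points \cite{Jam}. The problem posed in \cite{CCGP} is the following.

\begin{probl}\label{prob}
Give an explicit admissible control under which $\zeta_t$ converges in distribution to $\mathcal N(0,\Sigma_T)$ as $t\nearrow T$, and $\zeta$ is in the reciprocal class of the prior.
\end{probl}

The candidate of \cite{CCGP} is obtained by adding $\varepsilon_0$ and $\varepsilon_T$ times the orthogonal projections onto $\ker\Sigma_0$ and $\ker\Sigma_T$ to the two covariances, letting $\varepsilon_0,\varepsilon_T\searrow0$ in \eqref{old}, and solving \eqref{ric} from the limit. Thus we must show that the limit exists, that the solution of \eqref{ric} exists on $[0,T)$, and that the resulting feedback reaches the target.

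\section{Main Results}\label{sec:main}

For $\lambda\ge0$ let $f(\lambda):=\big(\tfrac12+\sqrt{\tfrac14+\lambda}\,\big)^{-1}$. Then $f>0$ and
\begin{equation}\label{f}
\lambda f(\lambda)=\sqrt{\tfrac14+\lambda}-\tfrac12,\qquad f(\lambda)+\lambda f(\lambda)^2=1 .
\end{equation}
Define
\begin{equation}\label{K}
K:=\hat\Sigma^{1/2}f\big(\hat\Sigma^{1/2}\Sigma_0\hat\Sigma^{1/2}\big)\hat\Sigma^{1/2}\succeq0,\qquad \Pi_0:=N_T^{-1}-K .
\end{equation}

\begin{propo}\label{p:limit}
For all $\Sigma_0,\Sigma_T\succeq0$,
\begin{equation}\label{quad}
K+K\Sigma_0K=\hat\Sigma .
\end{equation}
Moreover, $\Pi_0$ is the limit of \eqref{old} along any positive definite pairs converging to $(\Sigma_0,\Sigma_T)$.
\end{propo}

\begin{proof}
Put $Z=\hat\Sigma^{1/2}\Sigma_0^{1/2}$, so that $K=\hat\Sigma^{1/2}f(ZZ')\hat\Sigma^{1/2}$. Evaluating the second identity of \eqref{f} at $ZZ'$ and multiplying on both sides by $\hat\Sigma^{1/2}$ gives \eqref{quad}.

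Next, $Zf(Z'Z)=f(ZZ')Z$, because this holds for polynomials and $f$ agrees with a polynomial on the two spectra. By the first identity of \eqref{f}, the bracket in \eqref{old} is therefore $Z'Zf(Z'Z)=Z'f(ZZ')Z$. For $\Sigma_0\succ0$ we have $Z\Sigma_0^{-1/2}=\hat\Sigma^{1/2}$, so \eqref{old} equals $\Pi_0$. Finally, \eqref{K} is continuous in $\Sigma_0,\Sigma_T\succeq0$, since the matrix square root is continuous on the positive semidefinite cone.
\end{proof}

The role of the scalar $D_t$ of Section \ref{sec:bb} is now played by
\begin{equation}\label{D}
D_t:=I-N_t\Pi_0,\qquad\text{with}\qquad \dot D_t=-b_tb_t'\Pi_0,\quad D_tN_t=N_tD_t',\quad D_T=N_TK .
\end{equation}

\begin{propo}\label{p:ric}
The matrix $D_t$ is invertible on $[0,T)$. The solution of \eqref{ric} with $\Pi(0)=\Pi_0$ exists on this interval and equals
\begin{equation}\label{Pi}
\Pi(t)=\Phi(0,t)'\,\Pi_0D_t^{-1}\,\Phi(0,t).
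\end{equation}
\end{propo}

\begin{proof}
We have $D_0=I$. For $0<t<T$, \eqref{order} gives $N_t^{-1}\succ N_T^{-1}\succeq\Pi_0$, so $D_t=N_t(N_t^{-1}-\Pi_0)$ is invertible. Since
\[
\tfrac{d}{dt}\Phi(0,t)=-\Phi(0,t)A(t),\qquad \tfrac{d}{dt}\big(\Pi_0D_t^{-1}\big)=\Pi_0D_t^{-1}\,b_tb_t'\,\Pi_0D_t^{-1},
\]
the function \eqref{Pi} solves \eqref{ric}. The solution is unique because the right side of \eqref{ric} is locally Lipschitz in $\Pi$.
\end{proof}

We can now prove \cite[Theorem 2]{CCGP}.

\begin{thm}\label{t:main}
Let Assumption \ref{ass} hold, let $\Sigma_0,\Sigma_T\succeq0$, and let $\Pi$ be as in Proposition \ref{p:ric}. The feedback $u(t)=-B(t)'\Pi(t)\zeta_t$ is admissible. The solution of
\begin{equation}\label{cl}
d\zeta_t=\big(A(t)-B(t)B(t)'\Pi(t)\big)\zeta_t\,dt+B(t)\,dW_t,\qquad 0\le t<T,
\end{equation}
is a Gaussian process with mean zero and covariance
\begin{equation}\label{cov}
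\Sigma(t)=\Phi(t,0)\big(D_t\Sigma_0D_t'+D_tN_t\big)\Phi(t,0)',
\end{equation}
and $\Sigma(t)\to\Sigma_T$ as $t\nearrow T$.
\end{thm}

\begin{proof}
By \eqref{D} and \eqref{Pi}, the matrix $\Psi(t):=\Phi(t,0)D_t$ satisfies $\Psi(0)=I$ and
\[
\dot\Psi=A\Psi-BB'\Phi(0,t)'\Pi_0=(A-BB'\Pi)\Psi .
\]
Variation of constants gives the unique strong solution of \eqref{cl}:
\begin{equation}\label{sol}
\zeta_t=\Phi(t,0)D_t\Big(\zeta_0+\int_0^tD_s^{-1}b_s\,dW_s\Big).
\end{equation}
It is a centered Gaussian process, and $u$ is admissible because $\Pi$ is continuous on $[0,T)$.

The stochastic integral in \eqref{sol} has covariance $D_t^{-1}N_t$. Indeed, this matrix vanishes at $t=0$. Using $D_t^{-1}N_t=N_t(D_t')^{-1}$ and $\Pi_0N_t+D_t'=I$, its derivative is
\[
D_t^{-1}b_tb_t'\big(\Pi_0D_t^{-1}N_t+I\big)=D_t^{-1}b_tb_t'\big(\Pi_0N_t+D_t'\big)(D_t')^{-1}=(D_t^{-1}b_t)(D_t^{-1}b_t)',
\]
as the It\^o isometry requires. Since $D_t(D_t^{-1}N_t)D_t'=D_tN_t$, formula \eqref{cov} follows.

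The right side of \eqref{cov} is continuous on the closed interval $[0,T]$. Substituting $D_T=N_TK$ and using \eqref{quad} and \eqref{hat},
\[
\lim_{t\nearrow T}\Sigma(t)=\Phi N_T\big(K\Sigma_0K+K\big)N_T\Phi'=\Phi N_T\hat\Sigma N_T\Phi'=\Sigma_T .\qedhere
\]
\end{proof}

This completes the proof of the steering theorem. In particular, $\zeta_t$ converges in distribution to $\mathcal N(0,\Sigma_T)$.

\begin{rem}
If $\Sigma_T$ is singular, so are $K$ and $D_T$. The identity $D_t^{-1}=I+N_t\Phi(t,0)'\Pi(t)\Phi(t,0)$ then shows that $\|\Pi(t)\|\to\infty$ as $t\nearrow T$.
\end{rem}

\begin{rem}
The reverse-time statement \cite[Proposition 4]{CCGP} was not needed. It is Propositions \ref{p:limit} and \ref{p:ric} for the pair $(-A(T-t),B(T-t))$, with $\Sigma_0$ and $\Sigma_T$ exchanged.
\end{rem}

The remaining requirement of Problem \ref{prob}, which is \cite[Proposition 6]{CCGP}, also follows from \eqref{sol}. We use the standard decomposition of a Gauss--Markov process into its end points and an independent pinned part; see \cite{CG}, and \cite{BHCK,ZS} for its use with Gaussian Schr\"odinger bridges.

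\begin{propo}\label{p:rec}
Under the hypotheses of Theorem \ref{t:main}, $\zeta_t$ converges almost surely as $t\nearrow T$ to some $\zeta_T\sim\mathcal N(0,\Sigma_T)$. The extended process is in the reciprocal class of the prior.
\end{propo}

\begin{proof}
We work with $x_t=\Phi(0,t)\zeta_t$. In these coordinates the prior is $\zeta_0+w_t$, where $w_t=\int_0^tb_s\,dW_s$. The continuous Gaussian process $\beta_t:=w_t-N_tN_T^{-1}w_T$ is uncorrelated with, hence independent of, $(\zeta_0,w_T)$. It satisfies
\[
\E\,\beta_t\beta_s'=N_s-N_tN_T^{-1}N_s\qquad(s\le t).
\]
For $a,c\in\R^n$ set
\begin{equation}\label{pin}
\beta^{a,c}_t:=(I-N_tN_T^{-1})a+N_tN_T^{-1}c+\beta_t .
\end{equation}
The prior is $\beta^{a,c}$ evaluated at $(a,c)=(\zeta_0,\zeta_0+w_T)$, which are its end points. Its conditional law given the end points $(a,c)$ is therefore the law of $\beta^{a,c}$.

Now take $\eta\sim\mathcal N(0,K)$ independent of $(\zeta_0,W)$, and evaluate \eqref{pin} at $(a,c)=(\zeta_0,N_T(K\zeta_0+\eta))$. The result is
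\[
y_t=D_t\zeta_0+N_t\eta+\beta_t,\qquad 0\le t\le T .
\]
Its end points are again independent of $\beta$, so its conditional law is again that of $\beta^{a,c}$. For $s\le t<T$,
\[
\E\,y_ty_s'=D_t\Sigma_0D_s'+N_tKN_s+N_s-N_tN_T^{-1}N_s=D_t\big(\Sigma_0D_s'+N_s\big),
\]
while \eqref{sol} gives
\[
\E\,x_tx_s'=D_t\big(\Sigma_0+D_s^{-1}N_s\big)D_s'=D_t\big(\Sigma_0D_s'+N_s\big).
\]
Thus the continuous centered Gaussian processes $x$ and $y$ have the same law on $[0,T)$. Since $y$ is continuous at $T$, the process $x$ almost surely has a limit there, and its extension has the law of $y$ on $[0,T]$. The law of $\zeta_T$ is given by Theorem \ref{t:main}.
\end{proof}

Conditional laws are determined only for almost every pair of end points. The family \eqref{pin} is defined and continuous for all $(a,c)$, and it serves for both processes at once.

\section{Examples}\label{sec:ex}

Consider first the inertial particles simulated in \cite{CCGP}:
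\[
A=\begin{bmatrix}0&1\\0&0\end{bmatrix},\quad B=\begin{bmatrix}0\\1\end{bmatrix},\quad T=1,\quad \Sigma_0=\diag(1,0),\quad \Sigma_T=\diag(0.2,0).
\]
With $v=(12,6)'$ we find
\[
N_t=\begin{bmatrix}t^3/3&-t^2/2\\-t^2/2&t\end{bmatrix},\qquad N_1^{-1}=\begin{bmatrix}12&6\\6&4\end{bmatrix},\qquad \hat\Sigma=0.2\,vv' .
\]
Hence $K=\kappa vv'$, where $\kappa=0.2f(28.8)\approx0.03396$ is the positive root of $\kappa+144\kappa^2=0.2$. Since $N_1v=(1,0)'$, formula \eqref{cov} at $t=1$ gives $\diag(144\kappa^2+\kappa,0)=\Sigma_T$.

Next take $A=0$, $B=I_2$, $T=1$, $\Sigma_0=0$ and $\Sigma_T=\diag(1,0)$. Then $K=\diag(1,0)$ and $\Pi(t)=\diag\big(0,(1-t)^{-1}\big)$. The controlled process consists of a Wiener process and an independent Brownian bridge. Here $\Pi(t)$ is singular for every $t$, so no finite matrix $Q(t)=\Pi(t)^{-1}$ exists. The symbol $Q(t)^{-1}$ of \cite{CCGP} must then be read as the solution of \eqref{ric}. Our proof never inverts $\Pi$ and covers this case as it stands.

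\section{Concluding remarks}\label{sec:concl}

The steering theorem rests on two properties of one matrix. The inequality $K\succeq0$ keeps the gain finite before time $T$, and the identity $K+K\Sigma_0K=\hat\Sigma$ fixes the terminal covariance. Neither depends on the ranks of the data.

The last section of \cite{CCGP} suggests calling a control optimal if it is a limit of nondegenerate optimal controls and the limit is independent of the perturbation. The feedback of Theorem \ref{t:main} passes this test at the level of gains. By \eqref{K} and \eqref{Pi}, $\Pi(t)$ is jointly continuous in $t\in[0,T)$ and $\Sigma_0,\Sigma_T\succeq0$. The optimal gains of any positive definite approximations therefore converge to $\Pi$, uniformly on compact subsets of $[0,T)$. We make no claim about a direct comparison of controls of infinite energy.

\appendix[Agreement with the earlier formula]

The following computation is not used above. Let $J$ be the orthogonal projection onto the range of $\Sigma_0$, and put $J^\perp=I-J$. Let $R=(\Sigma_0^\dagger)^{1/2}$, so that $J=\Sigma_0^{1/2}R=R\Sigma_0^{1/2}$, and let $Y=Z'Z=\Sigma_0^{1/2}\hat\Sigma\Sigma_0^{1/2}$. The identity $f(ZZ')Z=Zf(Y)$ gives $K\Sigma_0^{1/2}=\hat\Sigma\Sigma_0^{1/2}f(Y)$. Together with \eqref{f} and $K=\hat\Sigma-K\Sigma_0K$, this yields
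\begin{align*}
JKJ&=R\big[(\tfrac14I+Y)^{1/2}-\tfrac12I\big]R,\\
J^\perp KJ&=(JKJ^\perp)'=J^\perp\hat\Sigma\Sigma_0^{1/2}f(Y)R,\\
J^\perp KJ^\perp&=J^\perp\hat\Sigma J^\perp-J^\perp\hat\Sigma\Sigma_0^{1/2}f(Y)^2\Sigma_0^{1/2}\hat\Sigma J^\perp .
\end{align*}
Subtracting these four blocks from $N_T^{-1}=\Phi'M^{-1}\Phi$ gives the six-term expression for $Q(0)^{-1}$ in \cite[Proposition 3]{CCGP}.

\end{document}
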